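# Re-summing First: A Short Proof of the Diagram Expansion for Stochastic Descent

Claude

*Autonomous unpublished manuscript*

#### Abstract

We give a short proof of Tenka's theorem that the expected test loss of stochastic gradient descent (SGD) is a sum over irreducible diagrams. The original argument expands in the learning rate and then re-sums chains of Hessians. We subtract the mean Hessian before expanding, so that reducible diagrams have mean zero and nothing needs re-summing. One induction on time gives both the expansion and its convergence. The proof covers every batch size, number of epochs, and matrix learning rate. It also yields the generalization gap and a geometric bound on the truncation error.

## 1 Introduction

Tenka [2020] expresses SGD's expected test loss as a series indexed by rooted trees whose nodes are grouped into parts. Nodes carry derivatives of the loss, and parts record which derivatives are correlated. Edges carry powers of $I-\eta H$, where $\eta$ is the learning rate and $H$ is the mean Hessian. Only *irreducible* diagrams occur.

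We derive this series directly from the update rule. The body of the paper fixes the definitions and states the results. Appendix A contains the whole proof of the main theorem.

### 1.1 Example of the cancellation behind the theorem

**Main Idea** (Informal). Split each sample gradient as $H\theta+g_x(\theta)$. Solve the linear part exactly and Taylor expand only $g_x$. The linear coefficient of $g_x$ has mean zero, so it survives averaging only if another factor uses the same datapoint. This is the irreducibility condition.

**Example 1.** In one dimension, let $l_n(\theta)=G_n\theta+H_n\theta^2/2$ with i.i.d. pairs $(G_n,H_n)$. Put $H=\mathbb E H_n$ and $K=1-\eta H$. Starting from $0$, a step on point $n$ and a step on point $n'$ lead to

$$\theta_2=-K\eta\,G_n-\eta\,G_{n'}+\eta^2\,(H_{n'}-H)\,G_n .$$

If $n\ne n'$, the last term has mean zero. If $n=n'$, its mean is $\eta^2\,\mathrm{Cov}(H_n,G_n)$.

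**Remark 1.** The example shows all three effects of subtracting $H$. It produces the edge factor $K$, removes the reducible term, and centers the correlated term.

### 1.2 Background, notation, and assumptions

Weights lie in a finite-dimensional Euclidean space, with initialization $\theta_0=0$. A derivative written without an argument is evaluated at $0$. Tensors carry the multilinear operator norm.

Let $l_0,\dots,l_N$ be i.i.d. copies of a random loss $l_x$ with mean $l$. The first $N$ are training points and $l_N$ is a test point. Given batches $\mathcal B_t\subseteq\{0,\dots,N-1\}$ of size $B$ and a matrix $\eta$, SGD is

$$\theta_{t+1}=\theta_t-\frac{\eta}{B}\sum_{n\in\mathcal B_t}\nabla l_n(\theta_t),\qquad 0\le t<T. \tag{1}$$

By independence, the expected test loss $\mathbb E\,l(\theta_T)$ equals $\mathbb E\,l_N(\theta_T)$. Random batches that are independent of the data are handled by conditioning on them. We write $E=B=1$ for the one-epoch schedule $N=T$, $\mathcal B_t=\{t\}$.

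We assume analyticity uniformly in the data.

**Assumption (A).** $\mathbb E|l_x(0)|<\infty$, and there are $A,\rho>0$ such that every $l_x$ equals its Taylor series on $\|\theta\|<\rho$, with $\|\nabla^k l_x\|/k!\le A\rho^{-k}$ for all $k\ge1$.

The list of hypotheses in Tenka [2020, §B.1] is blank. Assumption (A) spells out the $x$-uniform coefficient bound used by the proof in its §B.2. Section 2.2.2 treats weaker hypotheses.

Fix $0<r<\rho$ and define

$$H=\mathbb E\nabla^2l_x,\qquad K=I-\eta H,\qquad g_x(\theta)=\nabla l_x(\theta)-H\theta,\qquad \|F\|_r=\sum_{k\ge0}\frac{\|\nabla^kF\|}{k!}\,r^k .$$

By (A) and termwise differentiation, $g_x$ equals its Taylor series on $\|\theta\|\le r$. Also by (A), $M=\mathbb E\|l_x\|_r$ is finite, and some $b>0$ satisfies $\|g_x\|_r\le b$ for all $x$. We call $\eta$ *small* if

$$b\sum_{0\le j<T}\|K^j\eta\|\le q\,r\qquad\text{for some }0<q<1. \tag{2}$$

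For fixed $T$, every $\eta$ near $0$ is small, and we may take $q=O(\|\eta\|)$.

The joint cumulant $\kappa(X_1,\dots,X_k)$ is the coefficient of $s_1\cdots s_k$ in the formal series $\log\mathbb E\exp\sum_i s_iX_i$. For tensors it is taken entrywise. Exponentiating gives the usual sum over set partitions [Leonov and Shiryaev, 1959]:

$$\mathbb E[X_1\cdots X_k]=\sum_{\pi}\prod_{p\in\pi}\kappa(X_i:i\in p). \tag{3}$$

We have $\kappa(X)=\mathbb EX$. Adding a constant to some $X_i$ changes only the linear term of the logarithm, so it leaves cumulants of two or more arguments unchanged.

### 1.3 Related work

The theorem is due to Tenka [2020], whose proof is the only earlier one we know. We compare with the manuscript of June 2, 2020. Its §§B.2–B.4 proceed in three stages:

1. Expand a product of exponentials of differential operators.
2. Match the resulting Leibniz terms to diagrams, by a joint induction that tracks automorphism groups.
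3. Group diagrams that differ by subdividing edges, using Möbius sums and a comparison of automorphism groups before and after subdivision.

We never form the series of the first two stages, so we have no need for the third.

Our ingredients are classical. Tree expansions of numerical schemes go back to Butcher [1963], and substituting a tree series into a Taylor series is standard [Hairer et al., 2006, Lemma III.1.9]. Our Key Lemma is closest to the exponential B-series of Luan and Ostermann [2013] and to the variation-of-constants induction of Hochbruck and Ostermann [2017]. Krajewski and Martinetti [2008] control tree series for fixed-point equations by scalar majorants.

Solving a noisy equation by trees and averaging afterward is the method of Wyld [1961] and Parisi and Wu [1981]. Benedetti et al. [2026] give an account with ordered trees. Splitting a random update matrix into its mean and a centered part is the perturbation technique of Aguech et al. [2000]; see also Durmus et al. [2022].

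Our contribution is to observe that this splitting, made before the tree expansion, produces exactly Tenka's irreducible diagrams and their unbiasing terms. The proof assumes no result from these works.

## 2 Theory, for any batch schedule

A *training cell* is a pair $(n,t)$ with $0\le t<T$ and $n\in\mathcal B_t$. We call $n$ its *row* and $t$ its *time*. To measure the loss on point $m\in\{0,\dots,N\}$, we add one *final cell* $(m,T)$.

A *diagram* $D$ is a finite rooted tree with a partition of its nodes, considered up to isomorphism. A *Hessian node* is a non-root node of degree two. A diagram is *irreducible* if no Hessian node is alone in its part.

An *embedding* $f$ of $D$ assigns a cell to each node so that:

- the root receives the final cell;
- every other node is strictly earlier than its parent;
- nodes in the same part lie in the same row.

We identify embeddings that differ by an automorphism of $D$, that is, by a symmetry of the rooted tree that preserves the partition. The group $\mathrm{Aut}_f(D)$ consists of the automorphisms $\phi$ with $f\circ\phi=f$.

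The number $\mathrm{rvalue}_f(D)$ is built by three rules. **Nodes:** a node of degree $k$ carries $\nabla^kl_x$. **Parts:** take the joint cumulant of the tensors in each part. **Edges:** contract a parent at time $t'$ with its child at time $t$ through $K^{t'-t-1}\eta$, with the parent's index on the left.

We call these conventions the *cumulant form*. In the *moment form*, parts denote plain expectations, distinct parts must occupy distinct rows, and Hessian nodes carry $\nabla^2l_x-H$.

### 2.1 Main result

**Theorem 1** (Tenka's expansion). *Assume (A). Fix any $T$, any batches, and any $m\in\{0,\dots,N\}$. If $\eta$ satisfies (2), then*

$$\mathbb E\,l_m(\theta_T)=\sum_{d\ge0}R_d,\qquad R_d=\sum_{\substack{D\text{ irreducible}\\ \text{with }d\text{ edges}}}\ \sum_{\substack{\text{embeddings}\\ f\text{ of }D}}\frac{(-1/B)^d}{|\mathrm{Aut}_f(D)|}\,\mathrm{rvalue}_f(D),$$

*and $|R_d|\le Mq^d$. The cumulant and moment forms give the same $R_d$. In the moment form, the sum over all pairs $(D,f)$ converges absolutely.*

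The choice $m=N$ gives the test loss. Truncating after $d$ edges costs at most $Mq^{d+1}/(1-q)=O(\|\eta\|^{d+1})$.

When $E=B=1$ and $m=N$, each row contains one cell. An embedding then assigns a time to each part, and only diagrams in which no leaf-to-root path meets a part twice can be embedded. This is the special case displayed as Theorem 1 in Tenka [2020].

**Remark 2.** The source defines values only up to unbiasing terms. The text of its §2 uses expectations and injective embeddings. The footnote there passes to cumulants, and §§B.4 and B.5.4 let distinct parts share a row. Our two forms make these two conventions precise. We follow §B.4 in counting embeddings up to automorphism and in the meaning of "irreducible", whose defining condition is printed in reverse in §2.

The source's companion result on long times also has a short proof.

**Theorem 2.** *Assume (A), and let $E=B=1$ and $m=N$. If $H$ and $\eta$ are symmetric positive definite and $\|\eta\|\,\|H\|<2$, then each $R_d$ converges as $T\to\infty$.*

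The source initializes near a minimum $\theta_\star$ at which $\nabla^2l_x(\theta_\star)>Q>0$ for all $x$. By continuity of $\nabla^2 l$, this implies $H>0$.

### 2.2 Insights from the proof

#### 2.2.1 Overfitting comes from diagrams whose root shares a part

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\Sigma_m$ be the cumulant-form series for point $m$, restricted to diagrams whose root is not alone in its part. The expected test loss minus the expected train loss is $-\frac1N\sum_{m<N}\Sigma_m$.*

For full-batch descent with gradient covariance $C$ and invertible $H$, the one-edge term of this gap is

$$\frac1N\sum_{j<T}\operatorname{tr}(CK^j\eta)=\frac1N\operatorname{tr}\!\big(C\,(I-(I-\eta H)^T)\,H^{-1}\big).$$

This is the discrete-time version of Tenka's generalized Akaike criterion.

#### 2.2.2 Truncations need only moments

The constant $A$ in (A) cannot simply be allowed to depend on $x$. Appendix B.4 gives entire losses, with uniformly locally bounded gradients and all moments, whose series diverges for every $\eta\neq0$. The truncations remain valid much more generally.

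**Proposition 1.** *Fix $T$ and $d$. In place of (A), suppose that each $l_x$ is $C^{d+2}$. Suppose also that, for each cell $(n,t)$ and each $k\le d+2$, every moment of $\sup_{0\le s\le1}\|\nabla^kl_n(s\theta_t)\|$ stays bounded as $\eta\to0$. Then*

$$\mathbb E\,l_m(\theta_T)=R_0+\dots+R_d+O(\|\eta\|^{d+1}).$$

For instance, it suffices that $\|\nabla^kl_x(\theta)\|\le Z_x(1+\|\theta\|)^a$ for some $a$ and all $k\le d+2$, where $Z_x$ has all moments. Indeed, for $\|\eta\|\le1$, the update (1) then bounds $\|\theta_t\|$ by a polynomial in the $Z_n$.

## 3 Applying the theory

### 3.1 Checks

#### 3.1.1 A solvable landscape confirms the conventions

In one dimension, take $l_x(\theta)=G_x\theta+H\theta^2/2$, where $G_x$ is bounded with mean $G$ and variance $C$. Let $E=B=1$ and $a_j=K^j\eta$. Then $\theta_T=-\sum_{j<T}a_jG_{T-1-j}$, so

$$\mathbb E\,l(\theta_T)=-G^2\sum_ja_j+HG^2\Big(\sum_{i<j}a_ia_j+\frac12\sum_ja_j^2\Big)+\frac{HC}2\sum_ja_j^2 .$$

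The three terms are the diagrams in which the root has one leaf, two leaves in separate parts, and two leaves in one part. The diagonal sum in the second term shows that cumulant parts must be allowed to share a row. The reducible three-node chain must be excluded: at $T=2$ it would add a spurious $\eta^2HG^2$.

#### 3.1.2 Skewed noise couples to the third derivative

Let $E=B=1$, let $\eta$ be scalar, and work in an eigenbasis of $H$. Write $S$ for the gradient's third cumulant and $J=\mathbb E\nabla^3l_x$. Consider a root with three leaves that form one part. It has one embedding for each time, each with $3!$ automorphisms, so it contributes

$$-\frac{\eta^3}{3!}\sum_{\mu\nu\lambda}S_{\mu\nu\lambda}J_{\mu\nu\lambda}\sum_{j<T}(K_{\mu\mu}K_{\nu\nu}K_{\lambda\lambda})^j .$$

This is the exact discrete form of Example 1 in Tenka [2020].

### 3.2 Conclusion

Each feature of the expansion has one source. The edge factors solve the mean linear dynamics. The trees come from multiplying out Taylor series, and the parts come from independence of the data. Irreducibility is the identity $\mathbb E[\nabla^2l_x-H]=0$. The symmetry factors appear when we forget the order of siblings.

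## Broader impacts

This paper proposes no new training method. A shorter proof with explicit hypotheses should make it easier to tell when predictions drawn from the expansion can be trusted.

## Organization of the appendices

Appendix A proves Theorem 1 using only the definitions of Sections 1.2 and 2. Appendix B proves the supplementary statements and shows two limits on what can be claimed.

## A Proof of the main theorem

### A.1 A key lemma by variation of constants

Put $F_c=g_n$ for a training cell $c=(n,t)$, and $F_c=l_m$ for the final cell. Put $P_j=-K^{j-1}\eta/B$ for $j\ge1$. The update (1) reads $\theta_{t+1}=K\theta_t-\frac\eta B\sum_{n\in\mathcal B_t}g_n(\theta_t)$. Since $\theta_0=0$, it follows that

$$\theta_t=\sum_{\substack{\text{cells }c=(n,s)\\ s<t}}P_{t-s}\,F_c(\theta_s). \tag{4}$$

A *history* is a finite rooted tree in which siblings are ordered and nodes are labeled by cells, with each child strictly earlier than its parent. We say that $h$ is *at* $c$ if its root has label $c$. Write $t(h)$ for the time of its root and $e(h)$ for its number of edges.

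A history $h$ at a cell $c$ of time $t$ is the same thing as a list $(h_1,\dots,h_k)$, possibly empty, of histories with $t(h_i)<t$. Define recursively

$$w(h)=\frac1{k!}\,\nabla^kF_c\big[P_{t-t(h_1)}w(h_1),\dots,P_{t-t(h_k)}w(h_k)\big]. \tag{5}$$

**Key Lemma.** *Assume (A) and (2). For every realization of the data and every cell $c$ of time $t$,*

$$F_c(\theta_t)=\sum_{h\text{ at }c}w(h)\qquad\text{and}\qquad\sum_{h\text{ at }c}q^{-e(h)}\|w(h)\|\le\|F_c\|_r .$$

*Proof.* We use strong induction on $t$. For each history $h$ with $t(h)<t$, put $u_h=P_{t-t(h)}w(h)$. (There are none when $t=0$.) Each earlier time has $B$ cells, so (4), the induction hypothesis, and (2) give

$$\theta_t=\sum_hu_h,\qquad\sum_hq^{-e(h)-1}\|u_h\|\le\frac{Bb}q\sum_{s<t}\|P_{t-s}\|\le r .$$

Since $q<1$, the first series converges absolutely and $\|\theta_t\|\le r$. We may therefore substitute it into the Taylor series of $F_c$:

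$$F_c(\theta_t)=\sum_{k\ge0}\ \sum_{h_1,\dots,h_k}\frac1{k!}\,\nabla^kF_c[u_{h_1},\dots,u_{h_k}].$$

By (5), the summands are exactly the $w(h)$ for $h$ at $c$. Because $e(h)=\sum_i(e(h_i)+1)$, their norms weighted by $q^{-e(h)}$ sum to at most $\sum_k\|\nabla^kF_c\|\,r^k/k!=\|F_c\|_r$. $\square$

### A.2 From histories to diagrams

*Proof of Theorem 1.* Let $W_d$ be the sum of $w(h)$ over the finitely many $d$-edge histories at the final cell. The Key Lemma gives $l_m(\theta_T)=\sum_dW_d$ and $|W_d|\le q^d\|l_m\|_r$. By dominated convergence,

$$\mathbb E\,l_m(\theta_T)=\sum_d\mathbb EW_d,\qquad|\mathbb EW_d|\le Mq^d .$$

It remains to show that $\mathbb EW_d=R_d$.

**Average.** Fix such a history $h$, and let node $v$ have $k_v$ children and row $n_v$. Unwinding (5), $w(h)$ is $(-1/B)^d/\prod_vk_v!$ times the contraction, through the deterministic edge matrices $K^{t'-t-1}\eta$, of the tensors

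$$X_v=\begin{cases}\nabla^2l_{n_v}-H&\text{if $v$ is a Hessian node,}\\ \nabla^{\deg v}\,l_{n_v}&\text{otherwise.}\end{cases}$$

Different rows are independent. Applying (3) within each row gives

$$\mathbb E\bigotimes_vX_v\;=\;\bigotimes_{\text{rows }n}\mathbb E\bigotimes_{v:\,n_v=n}X_v\;=\;\sum_\pi\ \bigotimes_{p\in\pi}\kappa(X_v:v\in p), \tag{6}$$

where $\pi$ runs over the partitions of the nodes in which each part lies in one row.

A Hessian node alone in its part contributes the factor $\mathbb E[\nabla^2l_x-H]=0$. In a larger part, the shift by $H$ does not affect the cumulant. Hence

$$\mathbb EW_d=\sum_{(h,\pi)\text{ irreducible}}\frac{(-1/B)^d}{\prod_vk_v!}\,\mathrm{rvalue}_f(D), \tag{7}$$

where $(D,f)$ is the embedded diagram obtained from $(h,\pi)$ by forgetting the order of siblings.

**Count.** Fix $(D,f)$. Every pair $(h,\pi)$ that yields it arises from one of the $\prod_vk_v!$ ways to order the siblings of $D$. Two orderings give the same pair exactly when an element of $\mathrm{Aut}_f(D)$ carries one to the other. This action is free: an automorphism that preserves an ordering fixes the root, hence each child of the root, and so on. Thus $(D,f)$ occurs $\prod_vk_v!/|\mathrm{Aut}_f(D)|$ times in (7). The factorials cancel, and $\mathbb EW_d=R_d$.

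For the moment form, stop at the middle expression of (6) and let $\pi$ be the partition into rows. A lone Hessian node again gives zero, and the count is unchanged. Each history now contributes to just one pair $(D,f)$, so the absolute values of all the terms sum to at most $\sum_h\mathbb E|w(h)|\le M$. $\square$

## B Proofs of the other claims

### B.1 Theorem 2

*Proof.* The matrix $K$ is similar to the symmetric matrix $I-\eta^{1/2}H\eta^{1/2}$, whose eigenvalues lie in $(-1,1)$. So $\|K^j\eta\|=O(\lambda^j)$ for some $0<\lambda<1$.

Fix one of the finitely many diagrams $D$ with $d$ edges. An embedding is determined by the time gaps $j_1,\dots,j_d\ge1$ along the edges. Its value and symmetry factor depend on these gaps but not on $T$, and increasing $T$ only admits more gap vectors. The value is at most $c_D\lambda^{j_1+\dots+j_d}$ in absolute value, with $c_D$ independent of $T$. This bound is summable over all gap vectors, so the contribution of $D$ converges. $\square$

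### B.2 Corollary 1

*Proof.* If the root is alone in its part, changing its row affects neither the conditions on an embedding, nor its value, nor its automorphisms. Such diagrams therefore contribute the same amount to $R_d$ for every $m$. For $m=N$ they are the only diagrams with embeddings, since row $N$ has no training cell. Hence $\mathbb E\,l_m(\theta_T)=\mathbb E\,l_N(\theta_T)+\Sigma_m$. Now average over $m<N$. $\square$

### B.3 Proposition 1

*Proof.* Write $Y=O_*(j)$ if the $L^a$ norm of $\|Y\|$ is $O(\|\eta\|^j)$ for every $1\le a<\infty$. By Hölder's inequality, these orders add under products. The hypotheses give $\theta_t=O_*(1)$ by (1), and $w(h)=O_*(e(h))$ by (5). We claim that, for every cell $c$ of time $t$,

$$F_c(\theta_t)=\sum_{h\text{ at }c,\ e(h)\le d}w(h)+O_*(d+1).$$

If this holds at all earlier times, then (4) gives $\theta_t=\sum_{e(h)\le d}u_h+O_*(d+1)$, with $u_h$ as in the Key Lemma. By Taylor's theorem, replacing $F_c$ with its degree-$d$ Taylor polynomial changes $F_c(\theta_t)$ by $O_*(d+1)$. Substitute for $\theta_t$ and multiply out. Each history at $c$ with at most $d$ edges appears once, and the finitely many other terms are $O_*(d+1)$. This proves the claim.

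Take expectations at the final cell. The identities $\mathbb EW_j=R_j$ of Appendix A.2 are finite algebra and need only the existence of moments. $\square$

### B.4 Two limits on convergence

Both examples are one-dimensional, with $E=B=1$ and $m=N$. In both, $\varepsilon$ is a uniform random sign.

**Bounded gradients and moments do not replace (A).** Let $\omega$ be an independent lognormal variable with $\mathbb E\omega^k=e^{k^2/2}$. Take $T=2$ and

$$l_x(\theta)=\theta+\theta^2/2+\varepsilon\,(1-\cos\omega\theta)/\omega .$$

Each $l_x$ is entire, $|l_x'(\theta)|\le2+|\theta|$, and all derivatives have all moments. Here $l(\theta)=\theta+\theta^2/2$ and $g_x(\theta)=1+\varepsilon\sin\omega\theta$.

The only history at time $0$ has $w=1$. For $k\geq1$, the $k$-edge history at time $1$ gives the $\eta^k$ term of $-\varepsilon\sin\omega\eta$. After averaging, only roots with at most two children survive, and terms odd in $\varepsilon$ vanish. So for $d\ge3$, $R_d$ is the $\eta^d$ term in the Taylor series of $\frac12\eta^2\,\mathbb E\sin^2\omega\eta$. Thus

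$$|R_{2k+2}|=\frac{\eta^2(2\eta)^{2k}e^{2k^2}}{4\,(2k)!}\longrightarrow\infty\qquad\text{for every }\eta\ne0 .$$

**The cumulant form must be summed in groups.** Take $T=1$ and $l_x(\theta)=\varepsilon\theta+\theta^2/(1-\theta)$ on $|\theta|<1$, which satisfies (A). For $d\ge2$, the root with $d$ leaves in one part contributes $(-\eta)^d\kappa_d$, where $\sum_d\kappa_ds^d/d!=\log\cosh s$.

If these contributions were bounded for some $\eta\ne0$, then $\log\cosh$ would extend to an entire function. This is impossible because $\cosh$ has complex zeros. So the cumulant form need not converge diagram by diagram, which is why Theorem 1 groups it by number of edges.
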